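# On the Applicability of High-Order Iterations in Banach Algebras: A Lie Nilpotency Criterion for Local Iterations with Algebraic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bate et al. (2024) studied a method of order $p+3$ in commutative Banach algebras. We determine how far commutativity can be relaxed for a broad class of iterations. The equations are rational systems with a simple solution near a scalar point of a complex unital Banach algebra. The iterations are formulas in the operations of the algebra, regular at that point and with scalar constants.

If the algebra is Lie nilpotent, then Newton's correction is a finite formula, and every such iteration map that fixes the solution keeps its scalar order as an R-order. In every other algebra, the equation $x-a_1xa_1-a_2xa_2=a_3$ has no stationary iteration that converges Q-superlinearly on a ball of starting values and whose limit is algebraic in the starting value. This remains true when Sylvester and Riccati equations may be solved exactly in each step. It covers both self-correcting and doubling-type iterations, and it applies already to $2\times2$ matrices.

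Without stationarity or algebraicity, we show that rational iterations for this equation have efficiency index at most $2^{1/(N^2+1)}$ per operation when the algebra has an irreducible representation of dimension at least $2N$.

**Keywords:** Banach algebra; order of convergence; Newton method; doubling algorithm; Lie nilpotency; matrix equation; efficiency index

**MSC:** 65J15; 65F45; 46H05; 16R40

## 1. Introduction

Many problems of control theory, probability and operator theory lead to a system

$$\Psi(x,a)=0, \tag{1}$$

whose unknowns $x$ and data $a$ belong to a Banach algebra $\mathcal A$, and in which $\Psi$ is built from sums, products and inverses. The basic tool for (1) is the Newton method

$$x_{n+1}=x_n-\Psi'(x_n)^{-1}\Psi(x_n), \tag{2}$$

where the prime denotes the Fréchet derivative in $x$. To gain three orders over an inner map $\vartheta$ of order $p$, Cordero et al. [2] proposed the scheme

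$$\begin{aligned}
y_n&=x_n-\Psi'(x_n)^{-1}\Psi(x_n),\qquad z_n=\vartheta(x_n,y_n),\qquad M_n=\Psi'(x_n)^{-1}\Psi'(y_n),\\
x_{n+1}&=z_n-\Big[\tfrac72I-4M_n+\tfrac32M_n^2\Big]\Psi'(x_n)^{-1}\Psi(z_n).
\end{aligned} \tag{3}$$

Bate et al. [1] analysed (3) in a commutative Banach algebra, with the aim of widening its applicability.

In a commutative algebra the derivative of (1) is a multiplication operator, so (2) and (3) are finite formulas. Without commutativity, scalar formulas can fail. For example, apply Heron's iteration $x\mapsto\frac12(x+x^{-1}a)$ with $a=\operatorname{diag}(\lambda^2,\mu^2)$. An error in the upper right entry of the root $\operatorname{diag}(\lambda,\mu)$ is multiplied in each step by $(\lambda-\mu)/(2\lambda)$, so the convergence is at best linear [3,4].

For particular equations there are two well-known remedies. One solves a Sylvester equation in every step. The other uses coupled or doubling iterations, which transform the equation itself [5–7]. For equations with three or more terms, the existence of comparably efficient solvers is a long-standing question [8,9]. We therefore ask: *in which Banach algebras can every regular equation be solved superlinearly by such means?*

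The classical limits on the order of iterations do not address this question. The bounds of Kung–Traub type, recently proved in [10,11], count evaluations and treat linear algebra as free. Kung's bound [12] counts multiplications, but concerns scalars. Nisan's rank method [13] is effective for free variables. At a fixed matrix size, however, the relevant ranks grow only polynomially and do not exclude an order greater than one.

For regular rational systems near a scalar point, we prove the following.

(i) In a Lie nilpotent algebra, (2) and (3) are finite formulas. Every iteration map that fixes the solution keeps its scalar order, after a bounded delay and on an explicit ball. For a single equation and $p\ge3$, scheme (3) has R-order at least $p+3$.

(ii) A one-step estimate of order $p+3$ for (3) fails, for a suitable equation and inner map, in every noncommutative algebra.

(iii) In an algebra that is not Lie nilpotent, the equation

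$$x-a_1xa_1-a_2xa_2=a_3 \tag{4}$$

has no locally Q-superlinear stationary iteration with an algebraic limit, even if both remedies above are allowed. The same holds for generalized Lyapunov, stochastic Riccati and Dyson equations.

(iv) For rational iterations for (4), stationary or not, the efficiency index tends to one as the dimensions of the irreducible representations grow.

The main work lies in (iii). We show that an iteration would produce multiples of $1-\alpha_1\beta_1-\alpha_2\beta_2$ that have bounded tensor rank and converge to a series that is not such a multiple. We then show that this is impossible. The second step adapts the method of Forstnerič's degree bound for proper maps between balls [14]. For (i) we use a commutator filtration in the spirit of Kapranov [15]. The reduction to triangular matrices is classical in the theory of polynomial identities [16], and the calculus on triangular matrices is standard in free analysis [17].

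Section 2 fixes the setting and Section 3 proves the classification. Section 4 contains examples, Section 5 treats the efficiency index, and Section 6 concludes.

## 2. Preliminary Concepts

Throughout, $\mathcal A\ne0$ is a complex Banach algebra with identity, and tuples carry the maximum norm. We write $\mathcal T$ for the algebra of upper triangular complex $2\times2$ matrices.

**Definition 1.** *The algebra $\mathcal A$ is Lie nilpotent of class at most $c$ if $[\cdots[[y_0,y_1],y_2],\dots,y_c]=0$ for all $y_i\in\mathcal A$, where $[y,z]=yz-zy$.*

A *series* is a formal sum $f=\sum_wf_ww$, with $f_w\in\mathbb C$, over words in finitely many noncommuting letters. It is *convergent* if $|f_w|\le C^{|w|+1}$ for some $C$. It then defines a holomorphic map near $0$ in every Banach algebra. Its *scalar version* $\bar f$ is obtained by letting the letters commute.

A series is *rational* if it arises from letters and scalars by sums, products and inverses of series with nonzero constant term. Any scalar base point can be moved to $0$ by a translation.

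**Definition 2.** *System (1), with $x=(x_1,\dots,x_k)$, is regular if $\Psi$ is a $k$-tuple of rational series, $\Psi(0,0)=0$, and $\partial_x\bar\Psi(0,0)$ is invertible. It is a two-term system if, in addition, its unknowns and equations can be arranged as rectangular matrices so that*

$$\Psi'(x)H=A_1HB_1+A_2HB_2,$$

*where $A_i,B_i$ are square matrices of rational series in $(x,a)$.*

A regular system has a unique solution $\xi(a)$ in series without constant term, and this solution converges by the method of majorants. A series is *algebraic* if, up to a constant, it is a component of such a solution. Regular Sylvester, Stein and Riccati equations, and the square root equation, are two-term systems.

**Definition 3.** *The admissible series form the smallest class that contains the rational series and the solutions of two-term systems, and is closed under sums, products and substitution of series without constant term. An iteration is a scheme*

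$$z_0=S(a),\qquad z_{n+1}=\Phi(z_n),\qquad x_n=\omega(z_n), \tag{5}$$

*where $z_n\in\mathcal A^d$ and $S,\Phi,\omega$ are tuples of admissible series without constant term.*

The number $d$ is arbitrary. The state $z_n$ may contain the data, earlier approximations and auxiliary variables. We consider the following conditions on (5).

$(C_1)$ On a ball about $0$ in $\mathcal A^d$, the iterates $\Phi^n$ are defined and converge uniformly to a map $\Pi$. Moreover, $\omega(\Pi(S(a)))=\xi(a)$ for all small $a$.

$(C_2)$ There are $m\ge1$ and a function $\theta$, with $\theta(0)=0$ and $\theta(t)=o(t)$ as $t\to0$, such that $\|\Phi^m(z)-\Pi(z)\|\le\theta(\|z-\Pi(z)\|)$ on that ball.

$(C_3)$ Near $0$, the map $\omega\circ\Pi$ agrees with a tuple $\eta$ of algebraic series.

**Remark 1.** *Condition $(C_2)$ is $m$-step Q-superlinear convergence.*

*Condition $(C_3)$ is automatic for self-correcting methods such as (2). For these, $z=(w,a)$ and the limit of $x_n$ is $\xi(a)$ for every small $w$. It also holds whenever the state lists the coefficients of an equation from a fixed regular family and $x_n$ tends to the solution of that equation. This is the principle of doubling algorithms (see Example 2).*

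We use the following published facts.

* **(F1)** A finitely generated Lie nilpotent algebra has a nilpotent commutator ideal (Jennings [18]).
* **(F2)** A Lie algebra of characteristic zero that satisfies $(\operatorname{ad}y)^j=0$ for a fixed $j$ and all $y$ is nilpotent (Zel'manov [19]).
* **(F3)** Let $\mathcal B\subset\mathbb C[[u]]$ be the ring of commutative power series that are algebraic over $\mathbb C(u)$. It is the henselization of $\mathbb C[u]_{(u)}$. Thus it is a Noetherian local ring with completion $\mathbb C[[u]]$, and a filtered colimit of étale $\mathbb C[u]$-algebras. Such series converge and are stable under substitution. Also, a local ring is Noetherian if and only if its strict henselization is [20,21].
* **(F4)** A holomorphic function on a bidisc that is rational in each variable separately is rational (Hurwitz; see [22], Chapter IX).
* **(F5)** The centre of the algebra generated by two generic $N\times N$ matrices has transcendence degree $N^2+1$ (Procesi [23]).

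**Lemma 1** (cf. [16]). *If $\mathcal A$ is not Lie nilpotent, then every polynomial identity of $\mathcal A$ holds in $\mathcal T$.*

**Proof.** Suppose not. In characteristic zero, all identities follow from multilinear ones. Hence some multilinear identity $f$ of $\mathcal A$ is nonzero on a tuple of matrix units $e_{11},e_{22},e_{12}$. Since $f$ vanishes on scalars, and a product containing $e_{12}$ twice is zero, exactly one argument is $e_{12}$.

Replace $e_{11},e_{22},e_{12}$ by $y,1-y,h$. This gives a nonzero polynomial $\pi(s,t)$ with $\pi(L_y,R_y)=0$ for all $y\in\mathcal A$, where $L_y$ and $R_y$ are left and right multiplication by $y$.

The space of all such polynomials is invariant under $(s,t)\mapsto(\lambda s+\mu,\lambda t+\mu)$. It is therefore closed under taking homogeneous components and under $\partial_s+\partial_t$. So it contains a nonzero homogeneous polynomial killed by $\partial_s+\partial_t$, that is, a multiple of some $(s-t)^j$. By (F2), $\mathcal A$ is Lie nilpotent, a contradiction. □

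Next, let $F$ be the free algebra on $g$ letters $y_i$. The algebra $E=F\otimes F^{\mathrm{op}}$ acts by $(f\otimes f')h=fhf'$. Let $\mathfrak k$ be the kernel of the homomorphism $f\otimes f'\mapsto\bar f\bar f'$.

**Lemma 2.** *If $\mathcal A$ is Lie nilpotent of class at most $c$, there is $\ell=\ell(c,g)$ such that $\mathfrak k^\ell$ acts as zero on $\mathcal A$ for every substitution $y\in\mathcal A^g$.*

**Proof.** Let $\mathfrak i\subset E$ be the ideal of elements that always act as zero. Let $\mathfrak c$ be the commutator ideal of $F$, and put $\mathfrak n=\mathfrak c\otimes F+F\otimes\mathfrak c$.

Apply (F1) to the quotient of $F$ by the identity in Definition 1. We find that some power $\mathfrak c^N$ vanishes on $\mathcal A$, so $\mathfrak n^{2N}\subset\mathfrak i$.

The ring $E/\mathfrak n$ is commutative, and $\mathfrak k/\mathfrak n$ is generated by the elements $D_i=y_i\otimes1-1\otimes y_i$. Since $D_i^c\in\mathfrak i$, we get $\mathfrak k^{gc}\subset\mathfrak n+\mathfrak i$. Take $\ell=2Ngc$. □

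## 3. Main Results

**Theorem 1.** *For a complex unital Banach algebra $\mathcal A$, the following are equivalent:*

*(a) $\mathcal A$ is Lie nilpotent.*

*(b) For every regular system, the Newton map (2) agrees on $\mathcal A$, near $0$, with a tuple of rational series.*

*(c) Every regular system has an iteration satisfying $(C_1)$–$(C_3)$.*

*(d) Equation (4) has an iteration satisfying $(C_1)$–$(C_3)$.*

*If $\mathcal A$ is semisimple, in particular if it is a $C^*$-algebra, these conditions hold if and only if $\mathcal A$ is commutative.*

The proof is completed at the end of this section.

### 3.1. Lie Nilpotent Algebras

Let $G(x,a)$ be a tuple of convergent series with $G(\xi(a),a)=\xi(a)$ as series. Put

$$\mathcal E(e,a)=G(\xi(a)+e,a)-\xi(a).$$

For an integer $\gamma\ge2$, we say that $G$ has *scalar order* at least $\gamma$ if every monomial of $\bar{\mathcal E}$ has degree at least $\gamma$ in $e$. In that case every word of $\mathcal E$ has length at least two and contains a letter of $e$. Hence there is $r>0$, independent of $\mathcal A$, such that each component of $\mathcal E$ satisfies

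$$\sum_w|\mathcal E_w|\,r^{|w|}\le r/2. \tag{6}$$

**Theorem 2.** *Let $\mathcal A$ be Lie nilpotent, let (1) be regular, and let $\ell$ be given by Lemma 2 for the letters $(x,a)$.*

*(i) Let $J$ be any matrix of rational series with $\bar J=\partial_x\bar\Psi$, acting by left multiplication. Then, near $0$,*

$$\Psi'(x)^{-1}=\sum_{j=0}^{\ell-1}\big(I-J^{-1}\Psi'(x)\big)^jJ^{-1}. \tag{7}$$

*(ii) Let $G$ be as above, with scalar order at least $\gamma$. If $\|a\|<r$ and $\|x_0-\xi\|<r$, then the sequence $x_{n+1}=G(x_n,a)$ satisfies*

$$\|x_{n+\ell}-\xi\|\le r\left(\frac{\|x_0-\xi\|}{r}\right)^{\gamma^n},\qquad n\ge0. \tag{8}$$

**Proof.** (i) The operator $\nu=I-J^{-1}\Psi'(x)$ vanishes for commuting variables. So the homogeneous components of its entries lie in $\mathfrak k$. By Lemma 2, $\nu^\ell=0$ on $\mathcal A^k$, which gives (7).

(ii) By (6), $\|\mathcal E(e,a)\|\le\|e\|/2$ for $\|e\|,\|a\|<r$. Thus the $n$th error $e_n(e,a)$ is holomorphic and bounded by $r$ on this ball.

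We now regard $e_n$ as a tuple of series in $(e,a)$. Let $\mathfrak e_N$ consist of the series in which every word contains at least $N$ letters of $e$. Let $\mathcal F_j$ consist of the series whose homogeneous components lie in $\mathfrak k^jF$. These are two-sided ideals with the following properties:

* $\mathcal F_1$ is the kernel of $f\mapsto\bar f$;
* $\mathcal F_1\mathcal F_j\subset\mathcal F_{j+1}$;
* the homogeneous components of elements of $\mathcal F_\ell$ vanish on $\mathcal A$.

The scalar order gives $e_n\in\mathfrak e_{\gamma^n}+\mathcal F_1$.

Suppose that $f\in\mathfrak e_N$ and $h\in\mathcal F_j$, with $N,j\ge1$, and expand $\mathcal E(f+h,a)$. The terms with a factor from $f$ lie in $\mathfrak e_N$. The terms with two factors from $h$ lie in $\mathcal F_{j+1}$. What remains is the part of $\mathcal E$ that is linear in $e$, applied to $h$. The scalar version of this part is zero, so it acts through elements of $\mathfrak k$, and its value also lies in $\mathcal F_{j+1}$. Therefore

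$$\mathcal E(\mathfrak e_N+\mathcal F_j,\,a)\subset\mathfrak e_N+\mathcal F_{j+1}.$$

It follows that $e_{n+\ell}\in\mathfrak e_{\gamma^n}+\mathcal F_\ell$. On $\mathcal A$, the function $\zeta\mapsto e_{n+\ell}(\zeta e_0,a)$ thus vanishes to order at least $\gamma^n$ at $\zeta=0$. It is bounded by $r$ for $|\zeta|<r/\|e_0\|$. The Schwarz lemma at $\zeta=1$ gives (8). □

**Corollary 1.** *Let $\mathcal A$ be Lie nilpotent and let (1) be a single regular equation. Suppose that the inner map $x_n\mapsto z_n$ of (3) is a convergent series that fixes $\xi$ and has scalar order at least $p\ge3$. Then (3) satisfies (8) with $\gamma=p+3$. The same is true if $\Psi'$ is replaced by multiplication by $J$.*

**Proof.** Both versions of (3) are convergent series that fix $\xi$, and they have the same scalar version. For scalars, normalize $\Psi'(\xi)=1$, and put $e=x-\xi$ and $c_j=\Psi^{(j)}(\xi)/j!$. Then

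$$\mu:=M-1=-2c_2e+(6c_2^2-3c_3)e^2+O(e^3).$$

The weight in (3) equals

$$1-\mu+\tfrac32\mu^2=1+2c_2e+3c_3e^2+O(e^3)=\Psi'(x)+O(e^3).$$

The new error is therefore $O(e^{p+3})+O(e^{2p})$, and Theorem 2 applies. □

Outside the commutative case, (8) cannot be replaced by a one-step estimate.

**Proposition 1.** *If $\mathcal A$ is not commutative and $p\ge3$, there are a quadratic equation and a polynomial inner map of order $p$ for which (3) satisfies no local estimate $\|x_1-\xi\|\le C\|x_0-\xi\|^{p+3}$.*

**Proof.** Choose $a,v\in\mathcal A$, arbitrarily small, with $a$ invertible and $[a,v]\ne0$. Take $\Psi(x)=x+ax^2$, $\xi=0$ and $z=vx^p$.

Put $B_xh=\frac12a(xh+hx)$. Then $\Psi'(x)=I+2B_x$ and $y=ax^2+O(\|x\|^3)$. Expansion gives

$$\Big[\tfrac72I-4M+\tfrac32M^2\Big]\Psi'(x)^{-1}=I+2(B_x^2-B_y)+O(\|x\|^3).$$

For $x_0=t\cdot1$ we obtain $x_1=-t^{p+2}a[a,v]+O(t^{p+3})$. □

**Remark 2.** *As a Banach space, $M_2(\mathbb C)$ is isomorphic to the commutative algebra $\mathbb C^4$. Proposition 1 thus shows that, for the estimate in [1], it is not enough that the space carries some commutative product unrelated to $\Psi$. We use no result of [1].*

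### 3.2. Two Lemmas on Tensor Rank

Let $\alpha=(\alpha_1,\alpha_2)$ and $\beta=(\beta_1,\beta_2)$ be commuting variables, and put

$$P=1-\alpha_1\beta_1-\alpha_2\beta_2.$$

The *rank* of $Q\in\mathbb C[[\alpha,\beta]]$ is the rank of its coefficient matrix, whose rows and columns are indexed by the monomials in $\alpha$ and in $\beta$. When finite, it is the least number of terms in a representation $Q=\sum f_i(\alpha)g_i(\beta)$. We note three elementary facts.

* Multiplication by a nonzero product $f(\alpha)g(\beta)$ does not change the rank.
* A bound on the rank passes to coefficientwise limits.
* The series $1/P$ has infinite rank, since its coefficient matrix is diagonal with nonzero diagonal entries.

Let $\mathcal K$ and $\mathcal L$ be the fraction fields of $\mathbb C[[\alpha]]$ and $\mathbb C[[\beta]]$. Unmarked tensor products of rings are over $\mathbb C$.

**Lemma 3.** *Let $H=\sum_{i=1}^Rf_i(\alpha)g_i(\beta)$ with convergent $f_i$. If $H/P$ has finite rank, then its rank is at most $R^7$.*

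**Proof.** Assume $H\ne0$, and let the $f_i$ be holomorphic on a ball $U$ about $0$. Consider the lines $\Lambda_\beta=\{\alpha:\alpha\cdot\beta=1\}$ that meet $U$. Let $\rho$ be the largest dimension of the span of the restrictions of the $f_i$ to a disc $\Lambda_\beta\cap U$. After renumbering, $f_1,\dots,f_\rho$ are independent on $\Lambda_\beta\cap U$ for all $\beta$ near some $\beta^0$. For these $\beta$,

$$f_i=\sum_{j\le\rho}c_{ij}(\beta)f_j\quad\text{on }\Lambda_\beta\cap U,\qquad i>\rho. \tag{9}$$

We first show that the $c_{ij}$ are rational of bounded degree. The derivation $\delta=\beta_2\partial_{\alpha_1}-\beta_1\partial_{\alpha_2}$ is tangent to $\Lambda_\beta$. Let $W(\alpha,\beta)$ be the Wronskian of $f_1,\dots,f_\rho$ with respect to $\delta$. Differentiating (9) and using Cramer's rule, we get

$$c_{ij}(\beta)=W_{ij}(\alpha,\beta)/W(\alpha,\beta)\qquad\text{whenever }\alpha\in\Lambda_\beta\cap U\text{ and }W\neq0. \tag{10}$$

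Here $W$ and $W_{ij}$ are polynomials in $\beta$ of degree at most $b=\binom\rho2$.

Choose distinct points $\alpha',\alpha''\in\Lambda_{\beta^0}\cap U$ at which $W(\cdot,\beta^0)\ne0$, and a vector $v$ with $v\cdot\beta^0\ne0$. Then

$$s=\frac{1-\alpha'\cdot\beta}{v\cdot\beta},\qquad t=\frac{1-\alpha''\cdot\beta}{v\cdot\beta}$$

is a projective change of the coordinates $\beta$. The line $\Lambda_\beta$ contains $\alpha'+sv$ and $\alpha''+tv$. Using these two points in (10), we see that $c_{ij}$ is holomorphic near $(s,t)=(0,0)$ and rational of degree at most $b$ in each variable separately.

By (F4), $c_{ij}$ is rational. In lowest terms it has degree at most $b$ in each of $s$ and $t$. Hence it is a quotient of polynomials of degree at most $2b$ in $\beta$.

Clearing denominators in (9), we obtain

$$\Gamma_i=B_i(\beta)\Big(f_i-\sum_{j\le\rho}c_{ij}f_j\Big)\in\mathcal K[\beta],\qquad \deg_\beta\Gamma_i\le2b\rho\le R^3,$$

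with nonzero polynomials $B_i$. Each $\Gamma_i$ vanishes on an open part of $\{P=0\}$, so it becomes zero after the substitution $\beta_2=(1-\alpha_1\beta_1)/\alpha_2$. Thus $P$ divides $\Gamma_i$ in $\mathcal K[\beta]$. The quotient has degree less than $R^3$ in $\beta$, and hence tensor rank at most $R^6$.

In $\mathcal K\otimes\mathcal L$ we can write

$$H=\sum_{i>\rho}\frac{g_i}{B_i}\,\Gamma_i+\sum_{j\le\rho}f_j\tilde g_j,\qquad \tilde g_j\in\mathcal L.$$

By hypothesis, $P$ divides $H$ in this ring, so it divides the last sum.

The elements $f_1,\dots,f_\rho$ are independent over $\mathbb C(\beta)$ in $V=(\mathcal K\otimes\mathbb C(\beta))/(P)$. Indeed, a relation would make them dependent on $\Lambda_\beta\cap U$ for generic $\beta$ near $\beta^0$. They are therefore independent over $\mathcal L$ in

$$V\otimes_{\mathbb C(\beta)}\mathcal L=(\mathcal K\otimes\mathcal L)/(P).$$

So all $\tilde g_j$ vanish, and $H/P=\sum_{i>\rho}(g_i/B_i)(\Gamma_i/P)$ has rank at most $R^7$. □

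The analogue of Lemma 3 for $1-\alpha_1\beta_1$ is false: $1-(\alpha_1\beta_1)^N$ has rank two, while its quotient has rank $N$. This is the identity on which doubling rests.

A *two-term determinant* in two groups of commuting variables $u,v$ is a power series with nonzero constant term of the form

$$\det\big(A_1(u)\otimes B_1(v)+A_2(u)\otimes B_2(v)\big), \tag{11}$$

where $A_i,B_i$ are square matrices of formal power series and $\otimes$ is the Kronecker product.

**Lemma 4.** *Let $H\in\mathbb C[[\alpha,\beta]]$ have finite rank, and let $\sigma$ be a product of two-term determinants in $\alpha,\beta$. If $\sigma H/P$ has finite rank, then so does $H/P$.*

**Proof.** We work in the domain $\overline{\mathcal K}\otimes\overline{\mathcal L}$, where the bars denote algebraic closures. Over an algebraically closed field, a pair of square matrices can be made upper triangular by a common equivalence. So $\sigma$ is a product of nonzero tensors of rank at most two. Those of rank one are units. Those of rank two are unit multiples of elements

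$$\chi=\lambda\otimes1-1\otimes\mu,\qquad\lambda,\mu\notin\mathbb C.$$

We claim that $P$ is not a zero divisor modulo $\chi$. The quotient by $\chi$ is $\overline{\mathcal K}\otimes_{\mathbb C(t)}\overline{\mathcal L}$, where $t$ is identified with $\lambda$ and with $\mu$. Let $k$ and $k'$ be the algebraic closures of $\mathbb C(t)$ in the two factors. The quotient is a free module over the reduced zero-dimensional ring $k\otimes_{\mathbb C(t)}k'$. It therefore embeds in the product of the domains $\overline{\mathcal K}\otimes_k\overline{\mathcal L}$, taken over all identifications of $k$ with $k'$ over $\mathbb C(t)$.

Since $k$ has transcendence degree one, each of the triples $(1,\alpha_1,\alpha_2)$ and $(1,\beta_1,\beta_2)$ spans a $k$-space of dimension at least two. By Sylvester's rank inequality, $P$ has rank at least $2+2-3=1$ over $k$. So $P$ is nonzero in each of these domains, which proves the claim.

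We may now cancel the factors of $\sigma$ one at a time, and obtain $H=PQ$ with $Q\in\overline{\mathcal K}\otimes\overline{\mathcal L}$. Applying a $\mathcal K$-linear projection onto $\mathcal K$ and an $\mathcal L$-linear projection onto $\mathcal L$, we may take $Q\in\mathcal K\otimes\mathcal L$. Clearing denominators shows that $f(\alpha)g(\beta)H/P$ has finite rank for some nonzero $f,g$. Hence $H/P$ has finite rank. □

### 3.3. Algebras That Are Not Lie Nilpotent

For a series $f$ in $d$ letters, its *kernel* $\Delta f$ is the row of commutative power series defined by

$$f\left(\begin{pmatrix}u&c\\0&v\end{pmatrix}\right)=\begin{pmatrix}\bar f(u)&\Delta f(u,v)\,c\\0&\bar f(v)\end{pmatrix},$$

where $u,v,c$ are $d$-tuples of commuting variables. Kernels obey the chain rule

$$\Delta(f\circ g)(u,v)=\Delta f(\bar g(u),\bar g(v))\,\Delta g(u,v). \tag{12}$$

Let $\mathcal R=\mathcal B\otimes\mathcal B\subset\mathbb C[[u,v]]$, with $\mathcal B$ as in (F3). Let $\Sigma\subset\mathcal R$ be the multiplicative set generated by the determinants (11) with entries in $\mathcal B$.

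The ring $\mathcal R$ is a filtered colimit of étale $\mathbb C[u,v]$-algebras. Each of its local rings thus has the same strict henselization as a local ring of $\mathbb C[u,v]$. By (F3), all local rings of $\mathcal R$ are Noetherian.

**Lemma 5.** *If $f$ is algebraic or admissible, then $\bar f\in\mathcal B$, and the entries of $\Delta f$ have the form $N/D$ with $N,D\in\mathcal R$ and $D(0,0)\ne0$. If $f$ is admissible, one can take $D\in\Sigma$.*

**Proof.** For rational series, the formulas for products and inverses of triangular matrices give $D=1$.

For the solution of a regular system, the upper right entry of $\Psi(\xi(a),a)=0$ reads

$$\Delta_x\Psi\,\Delta\xi+\Delta_a\Psi=0.$$

The coefficients lie in $\mathcal R$, and $\Delta_x\Psi$ is invertible at the origin. Cramer's rule gives the first assertion. For a two-term system, $\Delta_x\Psi$ is the map $C\mapsto\bar A_1(u)C\bar B_1(v)+\bar A_2(u)C\bar B_2(v)$, whose determinant has the form (11).

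Finally, the stated property is preserved by sums and products, and by substitution in view of (12). □

We prove the obstruction for every regular system with the following property.

$(C_4)$ There are tuples $s(\alpha),t(\beta)$ of commutative algebraic power series without constant term such that some entry of $\Delta\xi(s(\alpha),t(\beta))$ equals $f(\alpha)g(\beta)/P$, for nonzero power series $f,g$.

Equation (4) satisfies $(C_4)$ with $s=(\alpha_1,\alpha_2,0)$ and $t=(\beta_1,\beta_2,0)$. The entry belonging to $a_3$ is $1/P$.

**Theorem 3.** *Suppose that $\mathcal A$ is not Lie nilpotent and that the regular system (1) satisfies $(C_4)$. Then no iteration for (1) satisfies $(C_1)$–$(C_3)$.*

**Proof.** Suppose that such an iteration exists. Replacing $\Phi$ by $\Phi^m$, we may assume that $m=1$.

*Step 1: passage to triangular matrices.* The map $\Pi$ is holomorphic and $\Pi(0)=0$. Near $0$ we have

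$$\Pi\circ\Phi=\Phi\circ\Pi=\Pi\circ\Pi=\Pi,\qquad \omega\circ\Pi=\eta,\qquad\eta\circ S=\xi. \tag{13}$$

If $z^*=\Pi(z)$, then $\|z^*+h-\Pi(z^*+h)\|=O(\|h\|)$. Thus $(C_2)$ gives

$$\Phi'(\Pi(z))h=\Pi'(\Pi(z))h. \tag{14}$$

By Cauchy's formula, each homogeneous Taylor component of $\Pi$ is the limit of the corresponding components of $\Phi^n$. These lie in a finite-dimensional space of maps induced by noncommutative polynomials. Hence the Taylor series of $\Pi$ is induced by a tuple of formal series, which we also call $\Pi$.

Degree by degree, (13) and (14) are polynomial identities of $\mathcal A$. By Lemma 1 they hold on $\mathcal T$, as identities of formal power series in the matrix entries. From now on we work on $\mathcal T^d$, with coordinates $z=(u,v,c)$.

*Step 2: approximation along the fixed points.* Let $\mathfrak j\subset\mathbb C[[u,v,c]]$ be the ideal generated by the coordinates of $z-\Pi(z)$. By (13) and (14), the map $\Phi-\Pi$ and its derivative vanish at $\Pi(z)$. Taylor's formula gives $\Phi-\Pi\in\mathfrak j^2$. Since $\Pi\circ\Phi=\Pi$, substitution of $\Phi$ maps $\mathfrak j$ into $\mathfrak j^2$. Therefore

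$$\Phi^n-\Pi\in\mathfrak j^{2^n}. \tag{15}$$

By Nakayama's lemma, $\mathfrak j$ is also generated by the coordinates of $z-\Phi(z)$.

Let $\mathfrak a\subset\mathcal B$ be the ideal generated by the coordinates of $u-\bar\Phi(u)$, and put $\mathcal I=\mathfrak a\otimes\mathcal B+\mathcal B\otimes\mathfrak a$. Then $\mathfrak j$ is contained in the ideal generated by $\mathcal I$ and $c$. By (15), $\eta-\omega\circ\Phi^n\in\mathfrak j^{2^n}$. Taking the terms linear in $c$, we obtain

$$\Delta\eta-\Delta(\omega\circ\Phi^n)\in\mathcal I^{2^n-1}\,\mathbb C[[u,v]]. \tag{16}$$

We also need the inclusion

$$\mathcal R\cap\mathcal I^{2j}\,\mathbb C[[u,v]]\subset\mathfrak a^j\otimes\mathcal B+\mathcal B\otimes\mathfrak a^j\subset\mathcal I^j. \tag{17}$$

To see it, let $\mathfrak m$ be the maximal ideal of $\mathcal B$. By Krull's intersection theorem, a finite-dimensional subspace of $\mathcal B/\mathfrak a^j$ injects into $\mathcal B/(\mathfrak a^j+\mathfrak m^L)$ for large $L$. So a nonzero element of $(\mathcal B/\mathfrak a^j)^{\otimes2}$ remains nonzero in $(\mathcal B/(\mathfrak a^j+\mathfrak m^L))^{\otimes2}$ for large $L$. The latter ring is a quotient of $\mathbb C[[u,v]]/\mathcal I^{2j}\mathbb C[[u,v]]$. This proves (17).

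*Step 3: a special denominator.* Let $\mathfrak d$ be the ideal of all $H\in\mathcal R$ such that $H\Delta\eta$ has entries in $\mathcal R$. We claim that $\mathfrak d+\mathcal I$ meets $\Sigma$.

Otherwise, there is a prime ideal $\mathfrak p\supset\mathfrak d+\mathcal I$ disjoint from $\Sigma$. Let $N/D$ be an entry of $\Delta\eta$, written as in Lemma 5. This is where $(C_3)$ is used. By (16), (17) and Lemma 5, for each $j$ there are $N_j\in\mathcal R$ and $\sigma_j\in\Sigma$ with

$$\sigma_jN-DN_j\in\mathcal I^j.$$

Hence $N\in D\mathcal R_{\mathfrak p}+\mathfrak p^j\mathcal R_{\mathfrak p}$ for all $j$. Since $\mathcal R_{\mathfrak p}$ is Noetherian, Krull's theorem gives $N\in D\mathcal R_{\mathfrak p}$. This holds for every entry, so $\mathfrak d$ contains an element outside $\mathfrak p$, a contradiction.

We may therefore fix

$$H=\sigma-\iota\in\mathfrak d,\qquad\sigma\in\Sigma,\quad\iota\in\mathcal I.$$

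Let $R$ be the tensor rank of $H$.

*Step 4: the contradiction.* With $s,t$ as in $(C_4)$, put

$$u_n(\alpha)=\bar\Phi^n(\bar S(s(\alpha))),\qquad v_n(\beta)=\bar\Phi^n(\bar S(t(\beta))),\qquad H_n=H(u_n,v_n).$$

Each $H_n$ is a sum of $R$ products of convergent series. By (13), $\xi=\eta\circ\Phi^n\circ S$ on $\mathcal T$. Thus

$$H_n\,\Delta\xi(s,t)=(H\Delta\eta)(u_n,v_n)\;\Delta(\Phi^n\circ S)(s,t).$$

The entries of the first factor on the right have finite rank. By Lemma 5, those of the second have finite rank after multiplication by a product $\tau_n$ of two-term determinants. By $(C_4)$, the series $\tau_nH_n/P$ has finite rank. Lemmas 4 and 3 now give

$$\operatorname{rank}(H_n/P)\le R^7\qquad\text{for all }n. \tag{18}$$

By (15), $u_n$ and $v_n$ converge as formal power series to limits $u_\infty$ and $v_\infty$, which are fixed by $\bar\Phi$. So $\iota(u_\infty,v_\infty)=0$, and $H_n$ tends to $\sigma_\infty=\sigma(u_\infty,v_\infty)$. This is a product of two-term determinants.

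By (18), $\sigma_\infty/P$ has finite rank. Lemma 4, applied to the constant series $1$, shows that $1/P$ has finite rank. This is false. □

**Proof of Theorem 1.** The implication (a)⇒(b) is Theorem 2(i).

For (b)⇒(c), use the Newton map with state $(x,a)$, start $S(a)=(0,a)$ and output $x$. It converges quadratically, uniformly near $0$, to $\Pi(x,a)=(\xi(a),a)$.

The implication (c)⇒(d) is immediate, and (d)⇒(a) is Theorem 3.

Finally, suppose that $\mathcal A$ has an irreducible representation of dimension at least two. By the Jacobson density theorem, $M_2(\mathbb C)$ is a quotient of a subalgebra of $\mathcal A$, so $\mathcal A$ is not Lie nilpotent. Thus a Lie nilpotent algebra has only one-dimensional irreducible representations. If it is semisimple, it is commutative. □

## 4. Examples

All computations in this section are exact.

**Example 1.** The upper triangular $3\times3$ matrices with equal diagonal entries, over $\mathbb C$ or over $C[0,1]$, form a noncommutative Lie nilpotent algebra. Take $\xi=1+\varepsilon e_{12}$ and $a=\xi^2$. Heron's iteration gives

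$$x_0=\xi+te_{23},\qquad x_1=\xi+\tfrac12\varepsilon t\,e_{13},\qquad x_2=\xi.$$

The first step is only linear in $t$, and the second removes the error. This illustrates the delay in (8). In $\mathcal T$, by contrast, the linear factor found in the Introduction persists in every step.

**Example 2.** Omitting one term from (4) gives $x-a_1xa_1=a_3$. Smith's doubling iteration [6] is

$$\Phi(b,x)=(b^2,\;x+bxb),\qquad S(a)=(a_1,a_3).$$

Here $\Pi(b,x)=(0,\eta)$, where $\eta-b\eta b=x$, and $\Phi-\Pi=(b^2,-b^2\eta b^2)$. So $(C_1)$–$(C_3)$ hold in every Banach algebra.

The same is true near $(1,1)$ for the Denman–Beavers square root iteration [5],

$$\Phi(y,z)=\Big(\tfrac12(y+z^{-1}),\;\tfrac12(z+y^{-1})\Big).$$

Its first component converges quadratically to the solution $\eta$ of the regular equation $\eta z\eta=y$. Neither iteration is self-correcting, yet both belong to the class treated in Theorem 3.

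**Example 3.** Consider the generalized Lyapunov equation

$$(1+a_1)x+x(1+a_1)+a_2xa_2=a_3.$$

The kernel entry belonging to $a_3$ is $1/(2+s_1+t_1+s_2t_2)$. Put

$$\alpha_1=\frac{s_1}{2+s_1},\qquad\alpha_2=\frac{i\sqrt2\,s_2}{2+s_1},$$

and define $\beta$ from $t$ in the same way. These substitutions are invertible near $0$, and

$$2+s_1+t_1+s_2t_2=\tfrac12(2+s_1)(2+t_1)\,P.$$

So $(C_4)$ holds. It also holds for the stochastic Riccati equation obtained by adding a term $xa_4x$, since we may take $s_4=t_4=0$.

**Example 4.** Consider the Dyson equation $x=(1-a_3-a_1xa_1-a_2xa_2)^{-1}$ near $x=1$. Take $s=(\alpha_1,\alpha_2,-\alpha_1^2-\alpha_2^2)$, and define $t$ from $\beta$ in the same way. The diagonal entries of the solution then equal $1$, and the kernel entry belonging to $a_3$ is $1/P$. So $(C_4)$ holds.

By Theorem 3, the equations in Examples 3 and 4 have no iteration satisfying $(C_1)$–$(C_3)$ on $M_N(\mathbb C)$ for any fixed $N\ge2$. This is so even if the iteration is designed for that one size.

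## 5. Efficiency Index

We now drop stationarity and conditions $(C_1)$–$(C_3)$, and allow only rational operations.

A *program* is a sequence of series that starts with $1,a_1,a_2,a_3$. Each further term is obtained by one *operation*: a linear combination or product of two earlier terms, or the inverse of an earlier term with nonzero constant term.

We say that approximations $x_n$ to the solution of (4) have *order $p$ and cost $s$* if there are constants $s_0$ and $\kappa>0$ such that $x_n$ is produced within $s_0+sn$ operations and, for each $n$,

$$\|x_n(a)-\xi(a)\|=O\big(\|a\|^{\kappa p^n}\big)\qquad(a\to0\text{ in }\mathcal A^3). \tag{19}$$

For instance, (19) holds if $x_0(0)=0$ and $\|x_{n+1}-\xi\|\le C_n\|x_n-\xi\|^p$ for all small $a$. The *efficiency index* is $p^{1/s}$. The next proof applies the rank method of [13] at a fixed matrix size.

**Theorem 4.** *Suppose that $\mathcal A$ has an algebraically irreducible representation of dimension at least $2N$, possibly infinite. If approximations to the solution of (4) have order $p>1$ and cost $s>0$, then*

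$$p^{1/s}\le2^{1/(N^2+1)}.$$

*In particular, no order $p>1$ is possible if the dimensions of the irreducible representations have no finite bound.*

**Proof.** By (19), the homogeneous components of $x_n-\xi$ of degree less than $\kappa p^n$ vanish on $\mathcal A$. By the density theorem, they vanish on $M_{2N}(\mathbb C)$.

Let $\alpha_i,\beta_i$ now be generic $N\times N$ matrices, and substitute

$$a_i=\begin{pmatrix}\alpha_i&0\\0&\beta_i^T\end{pmatrix}\quad(i=1,2),\qquad a_3=\begin{pmatrix}0&C\\0&0\end{pmatrix}.$$

The upper right block of each term of the program has the form $\sum_jf_j(\alpha)\,C\,g_j(\beta)^T$. One operation at most doubles the largest number of summands. As a function of $C$, this block determines the tensor $\sum_jf_j(\alpha)\otimes g_j(\beta)$. For $\xi$, the tensor is $\sum_ww(\alpha)\otimes w(\beta)$, summed over all words in two letters.

Let $D$ be the largest integer with $2D+1<\kappa p^n$. Keep only the terms of degree at most $D$ in $\alpha$ and at most $D$ in $\beta$. It follows that

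$$\sum_{|w|\le D}w(\alpha)\otimes w(\beta)$$

has rank at most $2^{s_0+sn}$.

The coefficient matrix of this tensor is a real Gram matrix. Its rank is therefore the dimension of the span of the words of length at most $D$ in two generic matrices. By (F5), this dimension is at least $cD^{N^2+1}$ for some $c>0$. Thus $2^{s_0+sn}\ge c'p^{n(N^2+1)}$ for some $c'>0$ and all large $n$. Letting $n\to\infty$ proves the theorem. □

## 6. Conclusions

For regular rational systems near a scalar point, Lie nilpotency is the exact substitute for commutativity. In a Lie nilpotent Banach algebra, iteration maps that fix the solution keep their scalar order as an R-order. In any other Banach algebra, one linear equation already has no locally Q-superlinear stationary iteration with an algebraic limit, even when two-term equations are solved exactly.

The negative results concern formulas with scalar constants that are valid on a ball about a scalar point. They do not restrict algorithms that access matrix entries or traces.

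We have not been able to remove $(C_3)$ from Theorem 3. Iterations with transcendental limit maps, of the kind exemplified by the arithmetic–geometric mean, therefore remain outside its scope. Those built from rational operations are subject to Theorem 4. Whether one of them can solve (4) with order greater than one on $2\times2$ matrices is left open.
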